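# Minimax Rates for Private Distributed Estimation of Market Beta under Extreme Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed estimation of market beta in the linear tail model is motivated by confidentiality. This paper finds the best possible accuracy, up to constant factors, when confidentiality means $(\epsilon,\delta)$-differential privacy of each record $(X,Y)$. There are $k$ machines with $m$ records each, of which about $d$ lie in the tail, and $P(X>x)\asymp x^{-\alpha}$. We assume that $\alpha$ and bounds on the scales are known, that $d$ exceeds $\epsilon^{-2}$ and a large multiple of $\log^3(2m/d)$, and that $\delta$ is at most a small multiple of $\epsilon/k$.

For fixed $\epsilon\le1$, the minimax error has order $(kd)^{-1/2}(d/m)^{1/\alpha}$ if $\alpha>2$, $k^{-1/2}m^{-1/\alpha}$ if $1<\alpha<2$, and $k^{-1/(2\alpha)}m^{-1/\alpha}$ if $\alpha<1$. Both boundary cases are also determined. The existing rate $(kd)^{-1/2}$ can thus be improved, but for $\alpha<2$ and $k\to\infty$ no private protocol reaches the pooled rate. One message per machine is optimal for $\alpha\ne1$. At $\alpha=1$, interaction gains a factor of exact order $\sqrt{\log (2k)}$.

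## Keywords

Heavy Tail, Market Beta, Distributed Statistical Inference, Differential Privacy, Minimax Lower Bound

## 1. Introduction

A central question in distributed inference is whether summaries from separate machines can be as accurate as the pooled sample. Chen, Li and Zhou (2022) [1] establish this oracle property for a distributed Hill estimator. Van Oordt and Zhou (2019) [2] estimate market beta under extreme conditions from a tail dependence coefficient and two quantiles. Zhu [3] averages their estimator over $k$ machines, each using its $d$ largest observations, and states a normal limit at rate $\sqrt{kd}$.

The motivation in [3] is that banks and insurers must prevent the re-identification of individual records. No formal guarantee or lower bound is given there. The standard formal guarantee is differential privacy, due to Dwork *et al.* (2006) [4].

For distributed data, Li *et al.* (2024) [5] and Cai *et al.* (2024) [6] obtain private minimax bounds for means and regression. Auddy, Peng and Paul (2026) [7] treat regular M-estimation by a van Trees inequality. Ng, Berrett and Yu (2026) [8] treat heavy-tailed means, up to logarithmic factors. In regular one-parameter problems the squared error is essentially $1/(km)+1/(km^2\epsilon^2)$, so privacy costs nothing in rate once the machines are large.

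Market beta behaves differently. If the market loss has infinite variance, the Fisher information can be infinite and pooled estimators converge faster than root-$n$; see Davis and Wu (1997) [9]. This accuracy comes from a few extreme records, whose influence a private protocol must limit.

Two endpoints of the private problem have a general theory. With one record per machine, Rohde and Steinberger (2020) [10] relate rates to a total variation modulus. With one machine, Canonne *et al.* (2019) [11] characterize simple testing by a combination of Hellinger and total variation distances. Interaction is known to help in some problems, such as the quadratic functional of Butucea *et al.* (2023) [12]. We know of no earlier determination of the private distributed rates with an infinite-variance regressor.

**The model.** Let $n=km$ i.i.d. records $(X,Y)$ be divided equally among $k$ machines. Fix $\alpha>0$ and $A\ge1$. For $1\le d\le m$ put $u=(m/d)^{1/\alpha}$. Let $\mathcal P$ be the class of laws such that

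$$A^{-1}x^{-\alpha}\le P(X>x)\le Ax^{-\alpha}\quad\text{for }x\ge u,\tag{1.1}$$

$$Y=\beta X+\xi\quad\text{on }\{X>u\},\qquad 0\le\beta\le1,\tag{1.2}$$

where $\xi$ is independent of $X$ given $X>u$, and

$$\big|E[e^{is\xi}\mid X>u]\big|\ge 1/2\quad\text{for }|s|\le1.\tag{1.3}$$

Nothing is assumed on $\{X\le u\}$. The error needs no density, symmetry or moments.

Condition (1.3) and the range of $\beta$ only fix the units of $Y$ and $X$. The second-order condition of [2, 3], with a negative parameter, gives $P(X>x)\sim cx^{-\alpha}$. Each such linear tail model with $\beta\ge0$ therefore belongs to $\mathcal P$, after rescaling, for some $A$ and all small $d/m$.

**Protocols.** The machines write finitely many messages on a public board. A message may depend on the writer's data and private randomness, a public random seed, and earlier messages. The estimator is a function of the transcript $Z$, which includes the seed. All spaces are standard Borel.

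A protocol is *$(\epsilon,\delta)$-private* if

$$P(Z\in E\mid D)\le e^\epsilon P(Z\in E\mid D')+\delta$$

for all events $E$ and all data sets $D,D'$ differing in one record. It is *one-shot* if each machine writes one message without reading the others.

Let $R_{\rm int}$ be the infimum of those $h$ for which some private protocol satisfies

$$\sup_{P\in\mathcal P}P(|\hat\beta-\beta|>h)\le1/4.$$

Define $R_{\rm one}$ in the same way for one-shot private protocols, and $R_{\rm pool}$ for arbitrary estimators based on all the raw data. Procedures may depend on $\alpha$, $A$ and $d$. The objective of this paper is to determine these three quantities.

**The estimator.** The construction combines pairwise slopes, used privately by Dwork and Lei (2009) [13], with phase estimation at doubling frequencies, as in Kitaev (1995) [14]. Call $1,2,4,\dots$ the dyadic integers. Put

$$a=(\epsilon^2m)^{1/\alpha},\qquad b=(\epsilon m\sqrt k)^{1/\alpha}.$$

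Let $T$ be the largest dyadic integer not exceeding $\kappa b$, for a small constant $\kappa=\kappa(\alpha,A)\le 1$.

A *block* consists of two groups of $g=\lceil m/d\rceil$ records at fixed positions. Each machine forms two disjoint batches of $\nu=\lfloor m/(4g)\rfloor$ blocks. In each group, select the first record with $X>u$. From the two selected records compute

$$W=|X-X'|,\qquad B=\frac{Y-Y'}{X-X'}.$$

Set $W=0$ if a selection fails. The block then receives a frequency $\omega$, where $\omega=0$ means that it is discarded. If $W<u$, set $\omega=0$. Otherwise toss a fair coin.

- On heads, choose $\omega$ uniformly among the dyadic integers less than $u$, or set $\omega=0$ if there are none.
- On tails, set $\omega=2^{\lfloor\log_2W\rfloor-G}$, where $P(G=l)=2^{-l-1}$ for $l\ge0$. Reset $\omega$ to $0$ if it is less than $u$.

Always $\omega\le W$. For each dyadic $t\le T$, machine $j$ releases

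$$S_{j,t}=\sum_{\text{first batch}}1\{\omega=t\}e^{itB}+L_{j,t},\tag{1.4}$$

where the $L_{j,t}$ are independent with density proportional to $e^{-\epsilon|z|/2}$ on $\mathbb C$.

Let $S_t=\sum_jS_{j,t}$. With $\arg$ taking values in $(-\pi,\pi]$ and $\arg0=\pi$, define

$$\tilde\beta_1=\arg S_1,\qquad \tilde\beta_{2t}=\tilde\beta_t+\frac{\arg(S_{2t}e^{-2it\tilde\beta_t})}{2t}.$$

The estimator is the weighted average over dyadic $t$,

$$\hat\beta_P=\frac{\sum_{u\le t\le T}w_t\tilde\beta_t}{\sum_{u\le t\le T}w_t},\qquad w_t=\min\{nt^{2-\alpha},\,k\epsilon^2m^2t^{2-2\alpha}\}.\tag{1.5}$$

The second batch is needed only when $\alpha=1$.

Section 2 states the results, Section 3 works out examples, and Section 4 contains the proofs.

## 2. Main Innovations and Results

The contributions are:

- Matching lower and upper bounds for every $\alpha>0$, with no logarithmic gaps, under the conditions below.
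- A cost of privacy for $\alpha<2$ that persists however many records each machine holds.
- A separation between one-shot and interactive protocols that occurs only at $\alpha=1$.

Throughout, constants and the symbols $\lesssim$, $\gtrsim$, $\asymp$ depend only on $\alpha$ and $A$. Define

$$r_{\rm int}=\begin{cases}
\sqrt{kd}\,(m/d)^{1/\alpha},&\alpha>2,\\
\sqrt{n\log(2\epsilon^2d)},&\alpha=2,\\
\sqrt k\,m^{1/\alpha}\epsilon^{2/\alpha-1},&1<\alpha<2,\\
\epsilon m\sqrt k\,\log(2k/\epsilon),&\alpha=1,\\
(\epsilon m\sqrt k)^{1/\alpha},&\alpha<1.
\end{cases}$$

Put $r_{\rm one}=r_{\rm int}$ for $\alpha\ne1$, and

$$r_{\rm one}=\epsilon m\sqrt k\,\big\{\log(2/\epsilon)+\sqrt{\log k}\big\}\quad\text{for }\alpha=1.$$

✓ The lower bounds.

**Theorem 2.1.** *There is $c_0>0$ such that, if $0<\epsilon\le1$, $\epsilon^2d\ge1$ and $0\le\delta\le c_0\epsilon/k$, then*

$$R_{\rm int}\gtrsim1/r_{\rm int},\qquad R_{\rm one}\gtrsim1/r_{\rm one}.$$

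*These bounds hold even when $\xi$ is standard normal and the law of $X$ is any known law satisfying (1.1).*

✓ Their attainment.

**Theorem 2.2.** *There is $C_0$ such that, if $0<\epsilon\le1$, $\epsilon^2d\ge1$ and $d\ge C_0\log^3(2m/d)$, then*

$$R_{\rm int}\lesssim1/r_{\rm int},\qquad R_{\rm one}\lesssim1/r_{\rm one}.$$

*The protocols are $(\epsilon,0)$-private and use at most two rounds. For $\alpha\ne1$, the one-shot estimator (1.5) attains the bound.*

In every case $r_{\rm one}\gtrsim\sqrt{kd}\,(m/d)^{1/\alpha}$. The rate in [3] is therefore improved by at least the order $(m/d)^{1/\alpha}$, even under privacy.

✓ The oracle property.

**Corollary 2.3.** *Under the conditions of both theorems, with $\chi=\sqrt k/\epsilon$,*

$$\frac{R_{\rm int}}{R_{\rm pool}}\asymp\begin{cases}
1,&\alpha>2,\\
\{1+\log\chi/\log(2\epsilon^2d)\}^{1/2},&\alpha=2,\\
\chi^{2/\alpha-1},&1<\alpha<2,\\
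\chi/\log(2\chi),&\alpha=1,\\
\chi^{1/\alpha},&\alpha<1.
\end{cases}$$

## 3. Examples

The comparisons here are calculated from the theorems. No simulations are reported.

### 3.1. Different Tail Indices

Let $X$ and $\xi$ be independent, suitably scaled Student variables with $\alpha$ degrees of freedom, and let $Y=\beta X+\xi$. The simulations in [3] use $\alpha=4$. The limit theorem there requires $kd=O(n^\zeta)$ with $\zeta<2/(3+\alpha)$, so its rate is slower than $n^{-1/(3+\alpha)}$.

For fixed $\epsilon$ and $k=m=d=\sqrt n$, our results give the following orders of error.

| $\alpha$ | Limit of the rate in [3] | Private, one-shot | Private, interactive | Pooled |
|---|---|---|---|---|
| $4$ | $n^{-1/7}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $3/2$ | $n^{-2/9}$ | $n^{-7/12}$ | $n^{-7/12}$ | $n^{-2/3}$ |
| $1$ | $n^{-1/4}$ | $n^{-3/4}/\sqrt{\log n}$ | $n^{-3/4}/\log n$ | $n^{-1}$ |
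| $1/2$ | $n^{-2/7}$ | $n^{-3/2}$ | $n^{-3/2}$ | $n^{-2}$ |

### 3.2. Other Errors and Privacy Requirements

The lower bounds remain true if any fixed independent noise is added to the normal error, because each machine could add that noise itself. They therefore also hold for some errors with the same tail index as $X$.

They do use the protection of both coordinates of a record, as is appropriate when $X$ is a confidential loss or exposure. We make no claim about the problem in which the individual values of $X$ are public.

## 4. Proof

We need four lemmas. For finite measures write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Then $H^2\le\|P-Q\|_1$, and for probability measures $\mathrm{TV}\le H$.

The first lemma is Jayram's inequality [15], used for distributed estimation by Braverman *et al.* [16]. We include its proof.

**Lemma 4.1.** *Fix a protocol and two laws $P,P'$. Let $Q_S$ be the law of the transcript when the machines in $S$ sample from $P'$ and the others from $P$. Then*

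$$H^2(Q_\emptyset,Q_{\{1,\dots,k\}})\le4\sum_{j=1}^kH^2(Q_\emptyset,Q_{\{j\}}).$$

**Proof.** Given the board, the machines' private states remain independent. The conditional law of the next message thus depends only on the board and the writer's sampling law. Hence the $Q_S$ have densities $q_S=\prod_jg_{j,1\{j\in S\}}$ with respect to a common measure.

The unit vectors $f_S=\sqrt{q_S}$ satisfy $f_Sf_{S'}=f_{S\cup S'}f_\emptyset$ for disjoint $S,S'$. Therefore $\|f_S-f_{S'}\|=\|f_{S\cup S'}-f_\emptyset\|$.

For disjoint $S_1,\dots,S_p$, with $p$ even,

$$\sum_{i<j}\|f_{S_i}-f_{S_j}\|^2\le p\sum_i\|f_{S_i}-f_\emptyset\|^2.$$

A uniform perfect matching contains each pair with probability $1/(p-1)$. So the sets can be merged in pairs while multiplying $\sum_i\|f_{S_i}-f_\emptyset\|^2$ by at most $p/(p-1)$. Start with the singletons, padded with empty sets to a power of two, and repeat. The total factor is at most $\prod_{l\ge1}(1-2^{-l})^{-1}<4$. □

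The next lemma is a Hellinger version of an inequality of Karwa and Vadhan [17]; compare the lower bound in [8].

**Lemma 4.2.** *Let $K$ be an $(\epsilon,\delta)$-private channel on $m$ records, with $\epsilon\le1$. Then*

$$H^2(KP^m,KP'^m)\le16\epsilon^2m^2\,\mathrm{TV}(P,P')^2+8\delta/\epsilon.$$

**Proof.** Put $p=\mathrm{TV}(P,P')$, $\gamma=e^\epsilon-1\in[\epsilon,2\epsilon]$ and $x=\gamma mp$. The claim is trivial for $x>1$, so assume $x\le1$.

Fix an output event $E$. Let $f$ be its probability as a function of one record, with the others integrated out. Privacy gives $\sup f-\inf f\le\gamma\inf f+\delta$. Hence

$$E_Pf+\delta/\gamma\le(1+\gamma p)(E_{P'}f+\delta/\gamma).$$

Changing the $m$ laws one at a time gives $KP^m(E)\le e^xKP'^m(E)+2\delta/\epsilon$. The output densities thus satisfy $\int(q-e^xq')_+\le2\delta/\epsilon$. On $\{q\ge q'\}$,

$$(\sqrt q-\sqrt{q'})^2\le2x^2q'+2(q-e^xq')_+.$$

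Integrate, and add the same bound with $q$ and $q'$ exchanged. □

For the lower bounds, fix any law of $X$ satisfying (1.1). Let $P_\beta$ be the law of $(X,Y)$ with

$$Y=\beta X1\{X>u\}+\xi,\qquad \xi\sim N(0,1)\text{ independent of }X.$$

It belongs to $\mathcal P$ for $\beta\in[0,1]$. Changing the slope by $h>0$ on a set $\{X\in I\}$, with $I\subset(u,\infty)$, changes the law of one record by

$$H^2\le E[\min(2,h^2X^2);X\in I],\qquad \mathrm{TV}\le E[\min(1,hX);X\in I].\tag{4.1}$$

When $\alpha=1$, let $P_{\beta,\beta'}$ have slope $\beta$ on $u<X\le m$ and slope $\beta'$ on $X>m$. For a change in $\beta'$, Lemma 4.2 gives a squared logarithm. The following lemma shows that, on average over $\beta$, a fixed channel obtains only a single logarithm. Its second step borrows the dyadic orthogonality argument familiar for Zygmund and Bloch functions; see Makarov [18].

**Lemma 4.3.** *Let $\alpha=1$, and let $K$ be as in Lemma 4.2. For every $h>0$,*

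$$\int_0^1H^2(KP_{\beta,\beta}^m,KP_{\beta,\beta+h}^m)\,d\beta\lesssim\Gamma,\qquad \Gamma=\epsilon^2m^2h^2\log\Big(2+\frac1{mh}\Big)+\delta.$$

**Proof.** Let $\mathcal V$ consist of the index set $\{i:X_i>m\}$ and all records outside that set. Let $N$ be the size of the set. The law of $\mathcal V$ is the same under $P_{\beta,\beta}^m$ and $P_{\beta,\beta+h}^m$.

Under $P_{\beta,\beta'}^m$, given $\mathcal V$, the remaining $N$ records are i.i.d. from $\Pi_{\beta'}$, the law of $(X,\beta'X+\xi)$ given $X>m$. Given $\mathcal V=v$, let $D(v,\beta)$ be the squared Hellinger distance between the outputs under $\Pi_\beta^N$ and $\Pi_{\beta+h}^N$. By convexity, it suffices to bound $\int_0^1E_\beta D(\mathcal V,\beta)\,d\beta$.

We first prove that, for every $v$ and every interval $I$ of length $1/m$,

$$\int_ID(v,\beta)\,d\beta\lesssim e^{5N}\Gamma/m.\tag{4.2}$$

*Step 1: reduction to a Hilbert space.* Let $K_z$ be the output law when the $N$ records equal $z$. Let $K_0$ be this law for one fixed configuration. Applying privacy $N$ times gives

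$$K_z(E)\le e^{N\epsilon}K_0(E)+Ne^N\delta,$$

and the same with $K_z$ and $K_0$ exchanged.

Let $g_z$ be the density of the absolutely continuous part of $K_z$ with respect to $K_0$, clipped to $[e^{-N\epsilon},e^{N\epsilon}]$. Then

$$\|K_z-g_zK_0\|_1\le2Ne^N\delta,\qquad |g_z-1|\le\epsilon e^N,\qquad g_z\ge e^{-N}.$$

Define $\Phi(\beta)=\int(g_z-1)\,\Pi_\beta^N(dz)\in L^2(K_0)$ for all real $\beta$. The triangle inequality for $H$ gives

$$D(v,\beta)\le12Ne^N\delta+e^N\|\Phi(\beta+h)-\Phi(\beta)\|^2.\tag{4.3}$$

*Step 2: second differences.* Given the $N$ regressors, a change of slope by $s$ shifts a standard Gaussian vector by a distance $s(\sum X_i^2)^{1/2}$ in a fixed direction. The standard normal density has $\|\varphi''\|_1\le1$, and $P(X>x\mid X>m)\le A^2m/x$. Therefore

$$\|\Pi_{\beta+2s}^N-2\Pi_{\beta+s}^N+\Pi_\beta^N\|_1\le N\,E[\min(4,s^2X^2)\mid X>m]\le4A^2Nms.$$

Put $\Psi_s(\beta)=\{\Phi(\beta+s)-\Phi(\beta)\}/s$ and $M=4A^2Ne^N\epsilon m$. It follows that $\|\Psi_s(\beta+s)-\Psi_s(\beta)\|\le M$. Since $\Psi_{2s}(\beta)$ is the average of these two vectors, the parallelogram identity gives

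$$\tfrac12\big\{\|\Psi_s(\beta)\|^2+\|\Psi_s(\beta+s)\|^2\big\}\le\|\Psi_{2s}(\beta)\|^2+M^2/4.$$

Let $l\ge0$ be the least integer with $2^lh\ge1/m$. Iterating, and using $\|\Phi\|\le\epsilon e^N$, we obtain

$$2^{-l}\sum_{i=0}^{2^l-1}\|\Psi_h(\beta+ih)\|^2\le(2\epsilon e^Nm)^2+lM^2/4.$$

If $l=0$, this is a pointwise bound. If $l\ge1$, integrate over the initial subinterval of $I$ of length $h$, and use $1/m\le2^lh<2/m$. In both cases

$$\int_I\|\Psi_h\|^2\le\frac2m\big\{(2\epsilon e^Nm)^2+lM^2/4\big\}.$$

Together with (4.3), this proves (4.2).

*Step 3: the other records.* The law of $\mathcal V$ depends on $\beta$, so (4.2) cannot be averaged directly. Put $\Sigma=\sum X_i^2$ and $y=\sum X_iY_i/\Sigma$, with sums over $u<X_i\le m$.

Replacing these $Y_i$ by their least squares residuals identifies $\mathcal V$ with a pair $(\mathcal V_0,y)$. The law of $\mathcal V_0$ is free of $\beta$. Given $\mathcal V_0$, the variable $y$ is $N(\beta,1/\Sigma)$. Its density $f_\beta$ satisfies

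$$\int\sup_{\beta\in I}f_\beta(y)\,dy=1+\frac1m\sqrt{\frac\Sigma{2\pi}}.$$

Divide $[0,1]$ into $m$ intervals and apply (4.2) to each. This gives

$$\int_0^1E_\beta D(\mathcal V,\beta)\,d\beta\lesssim\Gamma\,E\big[e^{5N}(1+\sqrt\Sigma/m)\big].$$

When $\Sigma=0$ there is no variable $y$, and the same bound is immediate.

Finally, $E\Sigma\lesssim m^2$, and $N$ is binomial with mean at most $A$. The last expectation is therefore bounded, by the Cauchy–Schwarz inequality. □

The last lemma concerns the estimator. We choose $\kappa$ first and $C_0$ afterwards. Increasing $C_0$ does not change the implied constants.

**Lemma 4.4.** *Assume the conditions of Theorem 2.2, and put $\theta_t=\arg(e^{-it\beta}S_t)$. Then:*

1. *The $\theta_t$ are centred and uncorrelated, and $E\theta_t^2\lesssim t^2/w_t$ for $u\le t\le T$.*
2. *The event $\mathcal E=\{\max_{t\le T}|\theta_t|\le1\}$ has probability at least $0.95$.*
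3. *On $\mathcal E$, $\tilde\beta_t=\beta+\theta_t/t$ for every dyadic $t\le T$.*

*The same holds for any real slope $\beta$, except that a common multiple of $2\pi$ may be added in part 3.*

**Proof.** For large $C_0$ we have $\nu\asymp d$. Also $(b/u)^\alpha=\epsilon d\sqrt k\ge\sqrt d$, so $2u\le T\asymp b$.

A group contains a tail record with probability at least $1-e^{-1/A}$. Given that both selections succeed, the selected records are i.i.d. from the law given $X>u$. Choose $C\ge1$ with $A^2C^{-\alpha}\le1/2$. For $t\ge u$,

$$\{X>(C+1)t,\ X'\le Cu\}\subset\{W\ge t\}\subset\{\max(X,X')>t\}.$$

Thus $P(W\ge t)\asymp(u/t)^\alpha$. For a large constant $l$, the probability of $t\le W<2^lt$ has the same order. On that event, for dyadic $t$, we have $\omega=t$ with conditional probability at least $2^{-l-1}$.

Write $p_t=P(\omega=t)$, and let $J\lesssim\log(2m/d)$ count the dyadic integers below $u$. We have shown

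$$p_t\asymp(u/t)^\alpha\quad(t\ge u),\qquad p_t\asymp1/J\quad(t<u).\tag{4.4}$$

In a retained block, $B=\beta+\eta/W$, where $\eta$ is distributed as $\xi-\xi'$ and is independent of $(W,\omega)$. By (1.3), the characteristic function of $\eta$ is real and at least $1/4$ on $[-1,1]$. Since $\omega\le W$,

$$E[1\{\omega=t\}e^{itB}]=\lambda_te^{it\beta},\qquad p_t/4\le\lambda_t\le p_t.\tag{4.5}$$

Moreover $E|S_t-ES_t|^2\le k\nu p_t+24k/\epsilon^2$. The inequality $|\arg(1+z)|\le\pi|z|$ now gives

$$E\theta_t^2\lesssim\frac1{kdp_t}+\frac1{k\epsilon^2d^2p_t^2}.$$

For $t<u$ this is $\lesssim J^2/d$. For $u\le t\le T$ it is $\lesssim t^2/w_t\le(t/b)^\alpha$.

Reverse the sign of $\eta$ in all blocks with $\omega=t$, and conjugate each $e^{-it\beta}L_{j,t}$. This preserves the joint law. It reverses $\theta_t$ almost surely and leaves the other phases unchanged, which completes part 1.

Next,

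$$P(\mathcal E^c)\le\sum_{t\le T}E\theta_t^2\lesssim J^3/d+\kappa^\alpha.$$

Taking $\kappa$ small and $C_0$ large proves part 2.

On $\mathcal E$ we have $\tilde\beta_1=\beta+\theta_1$, modulo $2\pi$ for a general real slope. If part 3 holds at $t$, then $S_{2t}e^{-2it\tilde\beta_t}$ has argument $\theta_{2t}-2\theta_t\in[-3,3]$. So it holds at $2t$, and part 3 follows by induction. □

**Proof of Theorem 2.1.** Suppose the transcript laws under $P_\beta$ and $P_{\beta+h}$ have $H^2<1/4$. Their total variation distance is then below $1/2$. Under one of them, any estimator errs by at least $h/2$ with probability greater than $1/4$. It suffices to find such a pair with $h=c/r_{\rm int}$ or $h=c/r_{\rm one}$, respectively. For small $c$, both choices give $h\le1/2$.

*Interactive protocols.* We have $u\le a\le b$. Change the slope from $0$ to $h$ first on $u<X\le a$, and then on $X>a$. This split follows the idea of [11]. Apply data processing to the first change and Lemma 4.2 to the second. By (4.1), every private channel $K$ satisfies

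$$H^2(KP_0^m,KP_h^m)\lesssim mh^2E[X^2;u<X\le a]+\epsilon^2m^2\big(E[\min(1,hX);X>a]\big)^2+\delta/\epsilon.\tag{4.6}$$

The map from one machine's data to the whole transcript, with the other data drawn from $P_0$, is such a channel. By Lemma 4.1, the squared distance between the full transcript laws is at most a constant times $k$ times the right side of (4.6).

Integration of (1.1) gives

$$E[X^2;u<X\le a]\lesssim\begin{cases}u^{2-\alpha},&\alpha>2,\\ \log(2a/u),&\alpha=2,\\ a^{2-\alpha},&\alpha<2,\end{cases}$$

$$E[\min(1,hX);X>a]\lesssim\begin{cases}ha^{1-\alpha},&\alpha>1,\\ h\log\{2+1/(ha)\},&\alpha=1,\\ h^\alpha,&\alpha<1.\end{cases}$$

Take $h=c/r_{\rm int}$, and consider $k$ times the first two terms of (4.6).

- For $\alpha>1$, use $\epsilon^2m^2a^{2-2\alpha}=ma^{2-\alpha}$. The total is $\lesssim h^2r_{\rm int}^2=c^2$.
- For $\alpha=1$, we have $1/(ha)=\chi\log(2k/\epsilon)/c$. The total is $\lesssim c^2\log^2(2/c)$.
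- For $\alpha<1$, the total is $\lesssim c^2\chi^{2-2/\alpha}+c^{2\alpha}\le c^2+c^{2\alpha}$.

Since $k\delta/\epsilon\le c_0$, small $c$ and $c_0$ give $H^2<1/4$. This also proves the one-shot bound for $\alpha\ne1$.

*One-shot protocols with $\alpha=1$.* Let $K_j$ map the data of machine $j$ to the pair consisting of the public seed and its message. It is private.

Pass from $P_{\beta,\beta}$ to $P_{\beta+h,\beta+h}$ through $P_{\beta,\beta+h}$. Lemma 4.3 controls the first step. The second step changes the slope only on $(u,m]$. Split this interval at $a=\epsilon^2m$, as in (4.6). Since $E[X;a<X\le m]\lesssim\log(2/\epsilon)$, its squared distance is

$$\lesssim\epsilon^2m^2h^2\log^2(2/\epsilon)+\delta/\epsilon$$

for every $\beta$.

Given the seed, the messages are independent, so squared Hellinger distance is subadditive over them. The transcript laws $Q_\beta$ therefore satisfy

$$\int_0^1H^2(Q_\beta,Q_{\beta+h})\,d\beta\lesssim k\epsilon^2m^2h^2\Big\{\log^2\frac2\epsilon+\log\Big(2+\frac1{mh}\Big)\Big\}+\frac{k\delta}\epsilon.$$

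For $h=c/r_{\rm one}$ we have $1/(mh)\lesssim k/c$. The right side is thus $\lesssim c^2\log(2/c)+c_0$. For small $c$ and $c_0$, some $\beta\in[0,1/2]$ has $H^2(Q_\beta,Q_{\beta+h})<1/4$. □

**Proof of Theorem 2.2.** Fix the auxiliary randomness used to assign frequencies. Changing one record changes one block. It therefore changes the sums in (1.4) by at most $2$ in the norm $\sum_t|\cdot|$. The output density changes by a factor of at most $e^\epsilon$, so the release is $(\epsilon,0)$-private.

*The estimator (1.5).* By Lemma 4.4, its error on $\mathcal E$ equals $\sum(w_t\theta_t/t)/\sum w_t$. This variable has second moment $\lesssim1/\sum w_t$. Hence, with probability at least $0.9$,

$$|\hat\beta_P-\beta|\lesssim\Big(\sum_{u\le t\le T}w_t\Big)^{-1/2}.$$

Here $w_t=nt^{2-\alpha}$ for $t\le a$, and $w_t=k\epsilon^2m^2t^{2-2\alpha}$ for $t\ge a$. Consecutive weights have bounded ratios, so we may replace $T$ by $b$.

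The sum is dominated by $t\asymp u$ for $\alpha>2$, by $t\asymp a$ for $1<\alpha<2$, and by $t\asymp b$ for $\alpha<1$. The weights are constant on $[u,a]$ for $\alpha=2$, and on $[a,b]$ for $\alpha=1$. Consequently

$$\sum_{u\le t\le T}w_t\asymp\begin{cases}r_{\rm int}^2,&\alpha\ne1,\\ k\epsilon^2m^2\log(2k/\epsilon),&\alpha=1.\end{cases}\tag{4.7}$$

This proves the theorem for $\alpha\ne1$. From now on $\alpha=1$.

*Two rounds.* Let $\ell$ be the number of dyadic integers in $[a,T]$. Since $b/a=n/b=\chi$, we have $1+\ell\asymp\log(2k/\epsilon)$.

After $\tilde\beta_T$ is announced, machine $j$ releases

$$\sum_{\text{second batch}}1\{a\le\omega\le T\}\Big[\frac\omega T\cos\big(\omega(B-\tilde\beta_T)\big)+i\sin\big(\omega(B-\tilde\beta_T)\big)\Big]+L_j,$$

with fresh noise of the same law as before. Each summand has modulus at most $1$, and the batches are disjoint. The whole transcript is therefore $(\epsilon,0)$-private.

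Write $V+iU$ for the sum of these releases. Condition on a first round in $\mathcal E$, and put $\Delta=\beta-\tilde\beta_T$, so that $|\Delta|\le1/T$. By (4.4) and (4.5), $k\nu\lambda_t\asymp n/t$ for $t\ge a$. With sums over dyadic $t\in[a,T]$,

$$EV=k\nu\sum\lambda_t\frac tT\cos(t\Delta)\gtrsim\ell\chi,$$

$$|E(U-T\Delta V)|\le k\nu\sum\lambda_t|\sin(t\Delta)-t\Delta\cos(t\Delta)|\lesssim\frac n{T^3}\sum t^2\lesssim\chi.$$

The variances of $U$ and $V$ are $\lesssim n/a+k/\epsilon^2=2\chi^2$. So, with conditional probability at least $0.95$,

$$|U-T\Delta V|\le C\chi,\qquad V\ge(c\ell-C)\chi.$$

If $\ell\ge2C/c$, use $\hat\beta=\tilde\beta_T+U/(TV)$. On this event,

$$|\hat\beta-\beta|=\frac{|U-T\Delta V|}{TV}\lesssim\frac1{T\ell}.$$

Otherwise use $\tilde\beta_T$. In both cases the error is $\lesssim1/r_{\rm int}$ with probability at least $0.9$. All frequencies are integers, so this also holds for any real slope, with error measured modulo $2\pi$.

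*One round.* In view of (4.7), it remains to attain the error $1/(\sqrt k\,r_1)$, where $r_1=\epsilon m\log(2/\epsilon)$.

Each machine draws its own uniform sign $\sigma$ and uniform $\Theta\in[0,2\pi)$. It replaces every $B$ by $\sigma B+\Theta$ and runs the two-round procedure internally, with $k=1$. If the result is $\beta^\circ$, it releases $\hat\beta_j=\sigma(\beta^\circ-\Theta)$, reduced modulo $2\pi$ to $(-\pi,\pi]$. This is one private message.

The transformed slope $\sigma\beta+\Theta$ modulo $2\pi$, the triples $(W,\omega,\sigma\eta)$ and the privacy noise are jointly independent of $\sigma$. Hence the errors $e_j=\hat\beta_j-\beta$ modulo $2\pi$ are i.i.d. and symmetric. They satisfy $P(|e_j|\le C_1/r_1)\ge0.9$ for a constant $C_1$.

Put $t=\lfloor r_1/C_1\rfloor$. Since $r_1\ge\sqrt d\log2$, a large $C_0$ ensures $t\ge1$ and $t\asymp r_1$. The number $Ee^{ite_j}$ is real and at least $0.9\cos1-0.1>1/3$. Thus $\theta=\arg\sum_je^{ite_j}$ satisfies $E\theta^2\le9\pi^2/k$. Define

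$$\hat\beta=\hat\beta_1+\frac1t\arg\sum_{j=1}^ke^{it(\hat\beta_j-\hat\beta_1)}.$$

Suppose $|e_1|\le1/t$. If $|\theta|\le2$, then $\hat\beta-\beta=\theta/t$. Otherwise $|\hat\beta-\beta|\le(1+\pi)/t\le3|\theta|/t$. Therefore the error is $\lesssim1/(\sqrt k\,r_1)$ with probability at least $0.8$.

Choose in advance whichever of this protocol and (1.5) has the smaller bound. The resulting error is $\lesssim1/r_{\rm one}$. □

**Proof of Corollary 2.3.** Let $r_{\rm pool}$ equal $\sqrt{kd}\,u$, $\sqrt{n\log(2kd)}$ or $n^{1/\alpha}$, according as $\alpha>2$, $\alpha=2$ or $\alpha<2$. Apply Theorem 2.2 with $(k,m,d,\epsilon)$ replaced by $(1,n,kd,1)$. This leaves $\mathcal P$ unchanged and gives $R_{\rm pool}\lesssim1/r_{\rm pool}$.

By (4.1) and (1.1), in the same three cases $H^2(P_0^n,P_h^n)$ is at most a constant times

$$nh^2u^{2-\alpha},\qquad nh^2\log\{2+1/(hu)\},\qquad nh^\alpha.$$

It is thus below $1/4$ for $h=c/r_{\rm pool}$ with $c$ small. Hence $R_{\rm pool}\asymp1/r_{\rm pool}$, and the corollary follows by computing $r_{\rm pool}/r_{\rm int}$. □

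## Conflicts of Interest

None.
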